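# REGULAR EQUILIBRIA OF DISCOUNTED CONTROL PROBLEMS: A NO-GAP OPTIMALITY CRITERION AND THE LINEAR-QUADRATIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete time infinite horizon problems with any discount factor in $(0,1)$ are studied near an interior steady state extremal. The data are of class $C^{2,\alpha}$, the linearization is stabilizable, and the characteristic polynomial of the linearized extremal equations does not vanish identically. We prove that the semidefinite second order necessary condition is also sufficient for strict local optimality. Whenever it holds, the problem restricted to a small neighborhood is approximated by its linear-quadratic truncation, whether or not the steady state is stable. At distance $r$ from the steady state the error in the value is $O(r^2/\log(1/r))$, and this order is attained. For a controllable linearization and an equilibrium that is optimal in an arbitrary compact neighborhood, we identify the only obstruction to the approximation.

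## 1. Introduction

Dynamic economic models are routinely solved by passing to a linear-quadratic problem at a steady state. Brunovský and Zákopčan [3, Theorems 4.1, 4.2] justified this procedure for $C^3$ data and discount factors close to 1. They assume that the undiscounted problem has a steady state extremal with a controllable linearization and a negative definite Hessian of the Hamiltonian, and that two further matrices are invertible. They also point out that definiteness fails in most economic examples of interest. We replace their sufficient conditions by a necessary and sufficient one, valid at every discount factor in $(0,1)$.

The setting is the following. Let $X\subseteq\mathbb R^n$ and $U\subseteq\mathbb R^m$ be open, let $f:X\times U\to\mathbb R$ and $F:X\times U\to\mathbb R^n$ be continuous, and let $0<\beta<1$. We place the steady state at the origin and normalize $f$, so that $F(0,0)=0$ and $f(0,0)=0$. Near the origin, $f$ and $F$ are of class $C^{2,\alpha}$ for some $0<\alpha\le1$.

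The letter $K$ always denotes a compact neighborhood of the origin in $X\times U$. A control/response pair is *feasible* for $K$ if

$$x_{t+1}=F(x_t,u_t),\qquad (x_t,u_t)\in K,\qquad t=0,1,\dots\tag{1}$$

It is *optimal* if it maximizes

$$J=\sum_{t=0}^\infty\beta^tf(x_t,u_t)$$

among the feasible pairs with the same $x_0$. The maximum is denoted by $V_K(x_0)$. By compactness in the product topology, it is attained whenever a feasible pair exists. The zero pair is the *equilibrium*. It is *locally optimal* if it is optimal for some $K$.

We assume that the linearization is stabilizable, that the first order conditions hold, and that their characteristic polynomial is not identically zero. Our results are these.

* The equilibrium is locally optimal if and only if the second variation is negative *semidefinite*. In that case, for small $K$, the value and all optimal controls are approximated at the origin by those of the linear-quadratic problem, with an explicit error bound (Theorem 4.1).
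* In the same situation, the nearby optimal paths are exponentially stable if and only if the linear-quadratic closed loop is. They are then unique, and the value function is as smooth as the data in the scale $C^k$ (Theorem 4.2).
* If the linearization is controllable and the equilibrium is optimal for a given, possibly large, $K$, the optimal feedback is approximated if and only if no optimal path emanates from the equilibrium at an exponential rate exceeding $\beta^{-1/2}$ (Theorem 4.3).

For instance, the equilibrium is strictly locally optimal for $F=\beta^{-1/2}x+u$, $f=-u^2+x^3$, although the second variation is not coercive and the next term is odd.

Several hypotheses of [3] have been relaxed before. Navasca [10] dispenses with invertibility in undiscounted hyperbolic problems. Santos [12] proves differentiability of the policy without stability, under strong concavity and interiority. Sorger [13] gives local optimality and stability conditions in continuous time without concavity in the state. Closest to our question, Benigno and Woodford [1] derive the linear-quadratic approximation and its second order conditions at a fixed discount factor, for solutions that remain near the steady state. They also allow shocks and forward-looking constraints, which we do not. Stability of discounted optimal paths is obtained from strict dissipativity in [5], [15]. The second order sufficient conditions of [4], for discounted parabolic problems, require strict definiteness on a critical cone. To our knowledge, the sufficiency of the semidefinite condition, the approximation in the critical case, and the criterion of Theorem 4.3 are new.

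Section 2 introduces the hypotheses and the necessary conditions. Section 3 treats the linear-quadratic problem and Section 4 the nonlinear one. Section 5 shows by examples where the results stop. Throughout, $C$ and $c$ are positive constants that may change from line to line.

## 2. Necessary conditions at the steady state

Put $A=D_xF(0,0)$ and $B=D_uF(0,0)$. We assume

**H1:** There is a matrix $Z_0$ such that $A_0=A+BZ_0$ has spectral radius less than 1.

The origin is a *steady state extremal* if there is $\overline\psi\in\mathbb R^n$ such that

$$h(x,u)=f(x,u)+\beta\overline\psi^TF(x,u)-\overline\psi^Tx$$

satisfies $Dh(0,0)=0$. The only candidate for $\overline\psi$ is the solution of

$$(I-\beta A_0^T)\overline\psi=\big(D_xf(0,0)+D_uf(0,0)Z_0\big)^T.\tag{2}$$

We define $\overline\psi$ by (2) and write the quadratic part of $h$ as

$$q(x,u)=\tfrac12x^TPx+u^TQx+\tfrac12u^TRu .$$

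Let $\mathcal L(x)$ be the set of solutions of $x_{t+1}=Ax_t+Bu_t$ with $x_0=x$ and $\sum\beta^t(|x_t|^2+|u_t|^2)<\infty$. By **H1**, the substitution $e_t=u_t-Z_0x_t$ identifies $\mathcal L(x)$ with the Hilbert space of sequences satisfying $\sum\beta^t|e_t|^2<\infty$.

**Proposition 2.1.** *If the equilibrium is locally optimal, then the origin is a steady state extremal and*

$$\sum\beta^tq(x_t,u_t)\le0\quad\text{on }\mathcal L(0).\tag{3}$$

*Proof.* For feasible pairs starting at 0 one has $J=\sum\beta^th(x_t,u_t)$. By (2), the linear part of $h$ is $D_uh(0,0)(u-Z_0x)$.

Let $\{e_t\}$ have finite support and let $(x'_t,u'_t)$ be the corresponding element of $\mathcal L(0)$. Apply the control $u_t=Z_0x_t+se_t$ to (1) with $x_0=0$. For small $|s|$ the resulting pair is feasible and equals $s(x_t',u_t')+O(s^2)$ uniformly in $t$. Hence

$$0\ge J=s\sum\beta^tD_uh(0,0)e_t+s^2\sum\beta^tq(x'_t,u'_t)+o(s^2).$$

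This gives $D_uh(0,0)=0$, so $Dh(0,0)=0$. It also gives (3) on a dense subset of $\mathcal L(0)$, which suffices. ∎

Thus nothing is lost by assuming

**H2:** The origin is a steady state extremal.

The linearized extremal equations have the characteristic matrix

$$M(\lambda)=\begin{pmatrix}P&Q^T&\beta\lambda A^T-I\\ Q&R&\beta\lambda B^T\\ A-\lambda I&B&0\end{pmatrix},\qquad\Delta(\lambda)=\det M(\lambda).$$

Our last hypothesis is that the equilibrium is *regular*:

**H3:** The polynomial $\Delta$ is not identically zero.

Since $M(1)$ is the Jacobian of the steady state equations, **H3** holds at every nondegenerate steady state. Hypotheses **H1**–**H3** remain in force until the end of Section 4.

Extend $q$ to a Hermitian form. The *frequency condition* is

**(FC)** $\quad q(x,u)\le0$ whenever $(x,u)\in\mathbb C^{n+m}$, $\ \lambda x=Ax+Bu$ and $|\lambda|=\beta^{-1/2}$.

**Proposition 2.2.** *Conditions (3) and* (FC) *are equivalent, even without* **H3**. *If they and* **H3** *hold, then for every $0<\gamma<\beta$ there is $c>0$ such that*

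$$\sum\beta^tq(x_t,u_t)\le-c\sum\gamma^t|e_t|^2\quad\text{on }\mathcal L(0).\tag{4}$$

*Proof.* For $|s|=1$ put $\lambda=1/(\sqrt\beta s)$ and define a Hermitian matrix $\Pi(s)$ by

$$e^*\Pi(s)e=-q(x,Z_0x+e),\qquad x=(\lambda I-A_0)^{-1}Be .$$

Condition (FC) says that $\Pi\ge0$. With $\hat e(s)=\sum\beta^{t/2}e_ts^t$, Parseval's identity gives

$$-\sum\beta^tq(x_t,u_t)=\frac1{2\pi}\int_{|s|=1}\hat e^*\,\Pi\,\hat e\,|ds|\quad\text{on }\mathcal L(0).\tag{5}$$

So (FC) implies (3). Conversely, (3) extends to complex sequences. Taking $\hat e(s)=N^{-1/2}\sum_{t<N}(s/s_0)^te$ and applying Fejér's theorem, we get $e^*\Pi(s_0)e\ge0$.

Put $E=(A-\lambda I\ \ B)$. For $|\lambda|=\beta^{-1/2}$ we have

$$M(\lambda)=\begin{pmatrix}D^2q&\overline\lambda^{-1}E^*\\E&0\end{pmatrix},$$

and $E$ has full row rank by **H1**. Therefore $M(\lambda)$ is singular exactly when $q$ is degenerate on $\ker E$, that is, when $\det\Pi(s)=0$.

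By **H3**, $\det\Pi$ is thus the restriction to the unit circle of a nonzero rational function without poles there. Since $\Pi$ is bounded and nonnegative, there is a nonzero polynomial $d$, with no zeros off the unit circle, such that $\Pi\ge|d|^2I$ on the circle. The mean of $|d\hat e|^2$ over the unit circle is at least its mean over the circle of radius $\sqrt{\gamma/\beta}$. On the latter circle $|d|$ is bounded away from zero, so (5) yields (4). ∎

## 3. The linear-quadratic problem

Define

$$V^{lq}(x)=\sup_{\mathcal L(x)}\sum\beta^tq(x_t,u_t).$$

The supremum need not be attained. The next theorem is a version of the classical correspondence between frequency inequalities and Riccati equations [9], [14]. We prove it because $A$, $R$ and $\Pi(s)$ may all be singular here.

**Theorem 3.1.** *The function $V^{lq}$ is finite if and only if* (FC) *holds. In that case $V^{lq}(x)=\frac12x^TWx$ with $W$ symmetric, and the matrix $S=-(R+\beta B^TWB)$ is positive definite. With $Z=S^{-1}(Q+\beta B^TWA)$,*

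$$V^{lq}(x)-q(x,u)-\beta V^{lq}(Ax+Bu)=\tfrac12(u-Zx)^TS(u-Zx).\tag{6}$$

*The spectral radius $\rho$ of $A_*=A+BZ$ satisfies $\rho\le\beta^{-1/2}$. It is the largest modulus of a root of $\Delta$ in the disc $|\lambda|\le\beta^{-1/2}$.*

*Proof.* If (FC) fails, then $V^{lq}(0)=\infty$ by Proposition 2.2 and homogeneity.

Assume (FC) and fix $\gamma\in(\beta^2,\beta)$. An element of $\mathcal L(x)$ is the sum of $(A_0^tx,Z_0A_0^tx)$ and the element of $\mathcal L(0)$ with the same $\{e_t\}$. By (4) and the Cauchy–Schwarz inequality,

$$\sum\beta^tq(x_t,u_t)\le C|x|^2+C|x|\sum\beta^t|e_t|-c\sum\gamma^t|e_t|^2\le C|x|^2 .$$

So $V^{lq}$ is finite.

For $\varepsilon>0$ replace $q$ by $q_\varepsilon=q-\varepsilon|u-Z_0x|^2$. The objective is then strongly concave in $\{e_t\}$. It has a unique maximizer, which is linear in $x$, and its value is a quadratic form $V_\varepsilon(x)=\frac12x^TW_\varepsilon x$. Bellman's equation reads

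$$V_\varepsilon(x)=\max_u\,[q_\varepsilon(x,u)+\beta V_\varepsilon(Ax+Bu)].$$

For $x=0$ the bracket is the maximum of the objective over the elements of $\mathcal L(0)$ with $u_0=u$. By (4) it is at most $-c|u|^2$, with $c$ independent of $\varepsilon$.

Completing the square gives (6) for the modified problem, with matrices $S_\varepsilon\ge2cI$ and $Z_\varepsilon$. The maximizer is generated by $u=Z_\varepsilon x$ and lies in $\mathcal L(x)$ for every $x$. Hence $A+BZ_\varepsilon$ has spectral radius less than $\beta^{-1/2}$. As $\varepsilon\downarrow0$, the functions $V_\varepsilon$ increase to $V^{lq}$. Consequently $W_\varepsilon\to W$, $S_\varepsilon\to S\ge2cI$ and $Z_\varepsilon\to Z$. This proves (6) and $\rho\le\beta^{-1/2}$.

Finally, put $w=u-Zx$ and $\nu=\mu-Wx$. Differentiating (6) shows that $(x,u,\mu)\in\ker M(\lambda)$ if and only if

$$(A_*-\lambda I)x+Bw=0,\qquad Sw=\beta\lambda B^T\nu,\qquad(\beta\lambda A_*^T-I)\nu=0 .$$

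The roots of $\Delta$ are therefore the eigenvalues $\lambda_i$ of $A_*$ and the numbers $1/(\beta\lambda_i)$ with $\lambda_i\ne0$. The last assertion follows. ∎

We call the case $\rho=\beta^{-1/2}$ *critical*. To handle it, assume (FC), put $\hat A=\sqrt\beta A_*$ and $\hat B=\sqrt\beta B$, and consider

$$\xi_{t+1}=\hat A\xi_t+\hat B\omega_t.\tag{7}$$

Write $\xi=\xi^s+\xi^c$ according to the eigenvalues of $\hat A$ inside and on the unit circle. The following is a quantitative finite dimensional form of null controllability with vanishing energy [11].

**Proposition 3.1.** *There is $C$ such that the following holds for all $N\ge n$ and $x\in\mathbb R^n$.*

(a) *System (7) has a solution with $\xi_0=x$ and $\sum_{t<N}|\omega_t|^2+|\xi_N|^2\le C|x|^2/N$.*

(b) *If $(A,B)$ is controllable, (7) has a solution with $\xi_0=0$, $\xi_N=x$ and $\sum_{t<N}|\omega_t|^2\le C(|x^s|^2+|x|^2/N)$.*

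*Proof.* Let $(\hat A_c,\hat B_c)$ be the subsystem governing $\xi^c$. It is controllable by **H1** and the Hautus test. For $\Lambda=\hat A_c$ and for $\Lambda=\hat A_c^{-1}$ we claim that

$$\sum_{t<N}|\hat B_c^T(\Lambda^T)^t\nu|^2\ge cN|\nu|^2.\tag{8}$$

By controllability, the left side is at least $c\sum_{j<k}|(\Lambda^T)^{nj}\nu|^2$, where $k=\lfloor N/n\rfloor$. In a Jordan basis, each coordinate of $(\Lambda^T)^{nj}\nu$ has modulus $|\pi(j)|$ for a polynomial $\pi$ of degree less than $n$. Hence it suffices to prove

$$k^{-1}\sum_{j<k}|\pi(j)|^2\ge c|\pi(0)|^2.$$

For bounded $k$ this is trivial. For large $k$, put $\tilde\pi(s)=\pi(ks)$. On the finite dimensional space of these polynomials, the forms $k^{-1}\sum_{j<k}|\tilde\pi(j/k)|^2$ converge to the positive definite form $\int_0^1|\tilde\pi|^2$. This proves (8).

By (8), the map $\{\omega_t\}\mapsto\sum_{t<N}\Lambda^t\hat B_c\omega_t$ has a right inverse of norm at most $C/\sqrt N$. So controls with $\sum|\omega_t|^2\le C|x|^2/N$ steer $\xi^c$ from $x^c$ to 0 (take $\Lambda=\hat A_c^{-1}$), or from 0 to $x^c$ (take $\Lambda=\hat A_c$). In both cases exponential stability of the other component gives $|\xi_N^s|^2\le C|x|^2/N$. This proves (a). For (b), use controllability to correct the last $n$ controls by $O(|x^s-\xi_N^s|)$. ∎

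## 4. The nonlinear problem

Suppose that (FC) holds. As is customary in dissipativity theory [5], [14], [15], we subtract a storage function from the objective. Put

$$\Phi(x)=\overline\psi^Tx+V^{lq}(x),\qquad w=u-Zx,\qquad z=(x,w),$$

$$\ell(z)=\Phi(x)-f(x,u)-\beta\Phi(F(x,u)),\qquad G(z)=F(x,u).$$

We use the norms $|w|^2=\frac12w^TSw$ and $|z|^2=|x|^2+|w|^2$. By (6) and Taylor's formula, on any fixed $K$,

$$\ell(z)=|w|^2+O(|z|^{2+\alpha}),\qquad G(z)=A_*x+Bw+g(z),\qquad g(z)=O(|z|^2).\tag{9}$$

Every feasible pair satisfies $\Phi(x_0)-J=\sum\beta^t\ell(z_t)$. We call this sum the *loss*. Its minimum is $L_K=\Phi-V_K$.

Fix an exponent $p\in(2,2+\alpha]$ and a function $\chi$, with $\chi(0)=0$, as follows.

* If $\rho<\beta^{-1/2}$, take any such $p$ with $\beta\rho^p<1$, and put $\chi(r)=r^p$.
* If $\rho=\beta^{-1/2}$, take $p$ so that $A_*$ has no eigenvalue of modulus $\beta^{-1/p}$, and put $\chi(r)=r^2/\log(1/r)$.

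In the critical case, $\sum\beta^t|w_t|^2$ does not control $\sum\beta^t|x_t|^2$. However, passing from squares to $p$-th powers moves the critical circle from radius $\beta^{-1/2}$ to $\beta^{-1/p}$, off the spectrum. The resulting estimate plays the role of the remainder term in Hardy's inequality [2].

**Proposition 4.1.** *There are $\eta>0$ and $C$ such that every control/response pair with $\sup_t|z_t|\le\eta$ satisfies*

$$\sum\beta^t\ell(z_t)\ge\tfrac12\sum\beta^t|w_t|^2-C|x_0|^p.\tag{10}$$

*Proof.* Write $\|z\|=(\sum\beta^t|z_t|^p)^{1/p}$, which is finite. Split $x=x^-+x^+$ and $A_*=A_-\oplus A_+$ according to the eigenvalues of modulus smaller and larger than $\beta^{-1/p}$. Put $k_t=Bw_t+g(z_t)$. Since $\{x_t\}$ is bounded,

$$x_t^-=A_-^tx_0^-+\sum_{j<t}A_-^{t-1-j}k_j^-,\qquad x_t^+=-\sum_{j\ge t}A_+^{t-1-j}k_j^+ .$$

After multiplication by $\beta^{t/p}$, both sums are convolutions with exponentially decaying kernels. Young's inequality gives

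$$\|x\|\le C(|x_0|+\|w\|+\eta\|z\|).$$

For small $\eta$ the last term can be absorbed, so

$$\|z\|^p\le C|x_0|^p+C\|w\|^p\le C|x_0|^p+C\eta^{p-2}\sum\beta^t|w_t|^2 .$$

By (9), $\ell(z)\ge|w|^2-C|z|^p$. The constants do not depend on $\eta$, and $p>2$. Hence (10) holds for small $\eta$. ∎

**Proposition 4.2.** *For every $K$, feasible pairs exist from all small $x$, and $L_K(x)\le C\chi(|x|)$.*

*Proof.* The feedback $u=Z_0x$ gives feasibility and, by (9),

$$L_K(x)\le C|x|^2\quad\text{near }0.\tag{11}$$

Let $\rho<\beta^{-1/2}$. Choose $r>\rho$ with $\beta r^p<1$, and then a small $\delta>0$. Use $w_t=0$ up to the first time $\tau$ at which $|x_\tau|>\delta$. Then $|x_t|\le Cr^t|x|$ for $t\le\tau$, and (11) applies at $x_\tau$. Thus

$$L_K(x)\le C\sum_{t<\tau}\beta^t|x_t|^p+C\delta^{2-p}\beta^\tau|x_\tau|^p\le C|x|^p,$$

where the term containing $x_\tau$ is absent if $\tau=\infty$.

In the critical case, take $\xi_t,\omega_t$ from Proposition 3.1(a) and apply $w_t=\beta^{-t/2}\omega_t$ for $t<N$. Induction in (9) gives a constant $C_1>1$, independent of $N$ and $x$, such that

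$$|z_t|\le C_1^N|x|\quad(t<N),\qquad|x_t-\beta^{-t/2}\xi_t|\le C_1^N|x|^2\quad(t\le N),$$

provided $C_1^N|x|$ is small. Using (11) at time $N$, we obtain

$$L_K(x)\le C|x|^2/N+CC_1^{3N}|x|^{2+\alpha}.$$

Take $N=\lfloor c\log(1/|x|)\rfloor$ with $c$ so small that $C_1^{3N}\le|x|^{-\alpha/2}$. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $0<\beta<1$ and assume* **H1**–**H3**. *The following are equivalent:*

(a) *the equilibrium is locally optimal;*

(b) *the frequency condition* (FC) *holds;*

(c) *the function $V^{lq}$ is finite.*

*Suppose they hold, and let $K$ be contained in a sufficiently small ball about the origin. Then the equilibrium is the only optimal pair starting at 0. For all small $x_0$ optimal pairs exist, and each of them satisfies*

$$\big|V_K(x_0)-\overline\psi^Tx_0-V^{lq}(x_0)\big|+\sum_{t=0}^\infty\beta^t|u_t-Zx_t|^2\le C\chi(|x_0|).\tag{12}$$

*In particular, $V_K(x_0)=\overline\psi^Tx_0+V^{lq}(x_0)+o(|x_0|^2)$ and $u_0=Zx_0+o(|x_0|)$.*

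*Proof.* Propositions 2.1 and 2.2 show that (a) implies (b). Theorem 3.1 shows that (b) and (c) are equivalent.

Assume (b) and let $K\subseteq\{|z|\le\eta\}$. By (10), a feasible pair starting at 0 has positive loss unless $w_t\equiv0$, in which case it is the equilibrium. This proves (a) and the uniqueness statement. For an optimal pair with small $x_0$, Propositions 4.1 and 4.2 give

$$\tfrac12\sum\beta^t|w_t|^2-C|x_0|^p\le L_K(x_0)\le C\chi(|x_0|).$$

Since $r^p=O(\chi(r))$, (12) follows. ∎

**Theorem 4.2.** *Assume* **H1**–**H3** *and* (FC), *and let $K$ be as in Theorem 4.1.*

(a) *The inequality $\rho<1$ holds if and only if there are $C$ and $\theta<1$ such that all optimal pairs with small $x_0$ satisfy $|x_t|+|u_t|\le C\theta^t|x_0|$.*

(b) *If $\rho<1$, the optimal pair is unique for small $x_0$ and is generated by a feedback $\hat u$. If $f,F$ are $C^k$ near the origin, $2\le k<\infty$, then near 0 the function $V_K$ is $C^k$ and $\hat u$ is $C^{k-1}$. Moreover, $D^2V_K(0)=W$ and $D\hat u(0)=Z$.*

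(c) *If $\rho>1$, optimal paths from some arbitrarily small $x_0$ leave a fixed neighborhood of 0.*

*Proof.* Tails of optimal pairs are optimal. So by (12), uniformly along optimal pairs,

$$w_t=o(|x_t|),\qquad x_{t+1}=A_*x_t+o(|x_t|)\qquad\text{as }x_t\to0.\tag{13}$$

If $\rho<1$, the exponential bound follows by using a norm in which $A_*$ is a contraction. Conversely, for fixed $t$ we have $x_t=A_*^tx_0+o(|x_0|)$, so the exponential bound implies $\|A_*^t\|\le C\theta^t$. This proves (a).

For (c), split the spectrum of $A_*$ by a circle of radius $r\in(1,\rho)$ that does not meet it. In suitable norms, (13) gives

$$|x_{t+1}^+|-|x_{t+1}^-|\ge r\,(|x_t^+|-|x_t^-|)$$

while $x_t$ is in a small ball. Take $x_0=x_0^+\ne0$.

For (b) we use Irwin's sequence space method [7]. Consider, for given $x_0$, the system

$$\begin{aligned}x_{t+1}&=G(z_t),\\ \nu_t&=D_x^T\ell(z_t)+\beta D_x^TG(z_t)\nu_{t+1},\\ 0&=D_w^T\ell(z_t)+\beta D_w^TG(z_t)\nu_{t+1}.\end{aligned}\tag{14}$$

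By (a), an optimal pair stays in a small ball where $G$ is a contraction in $x$, in a suitable norm. The second equation therefore has a unique bounded solution, and $\sup|\nu_t|\le C|x_0|$. A small change of a single $w_t$ preserves feasibility, and differentiating the loss with respect to $w_t$ gives the third equation.

System (14) is a $C^{k-1}$ equation in the space of bounded sequences. Its linearization at zero has the components

$$x_{t+1}-A_*x_t-Bw_t,\qquad\nu_t-\beta A_*^T\nu_{t+1},\qquad Sw_t+\beta B^T\nu_{t+1}.$$

With $x_0$ prescribed, this operator is invertible: solve successively for $\nu$, $w$ and $x$. Hence (14) has a unique small bounded solution, which depends $C^{k-1}$ on $x_0$. This gives uniqueness and the regularity of $\hat u(x_0)=Zx_0+w_0$.

Let $\delta x_t$ be the derivative of this solution in a direction $\delta x_0$. By (14),

$$DL_K(x_0)\delta x_0=\sum\beta^t(\nu_t^T\delta x_t-\beta\nu_{t+1}^T\delta x_{t+1})=\nu_0^T\delta x_0 .$$

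Thus $DL_K$ is $C^{k-1}$, so $V_K$ is $C^k$. The derivatives at 0 are read off from (12). ∎

We now drop the smallness of $K$. A *fast departure* is a nonzero solution of (1), defined for all $t\in\mathbb Z$, such that all its tails are optimal and

$$|z_{-t}|\le C\kappa^t\quad(t\ge0)\qquad\text{for some }0<\kappa<\sqrt\beta .$$

A similar distinction between fast and slow rates occurs in the bifurcation theory of scalar continuous time problems [8] and in the theory of strictly minimizing cones [6].

**Theorem 4.3.** *Let $(A,B)$ be controllable, let* **H3** *hold, and let the equilibrium be optimal for an arbitrary $K$. The following are equivalent:*

(a) *there is no fast departure;*

(b) *$u_0=Zx_0+o(|x_0|)$ uniformly over optimal pairs, with $u_0=0$ when $x_0=0$;*

(c) *$V_K(x)=\overline\psi^Tx+V^{lq}(x)+o(|x|^2)$, and the equilibrium is the only optimal pair starting at 0.*

*Proof.* By Section 2, **H2** and (FC) hold. Write $L=L_K$, so that $L(0)=0$. Along optimal pairs,

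$$\ell(z_t)=L(x_t)-\beta L(x_{t+1}).\tag{15}$$

Assume (b) or (c), and suppose there is a fast departure. Along it, $w_t=o(|x_t|)$ as $t\to-\infty$. Under (b) this is immediate, and under (c) it follows from (9) and (15). Choose $r$ with $\rho<r<1/\kappa$. In a suitable norm, $|x_{t+1}|\le r|x_t|$ for all sufficiently negative $t$. For such $t$ we get $|x_t|\le r^j|x_{t-j}|\to0$ as $j\to\infty$. Under either assumption, the only optimal pair from 0 is the equilibrium. So the departure is zero, a contradiction.

It remains to derive (b) and (c) from (a).

*Step 1: a lower bound.* Fix $N\ge n$, take $\omega_t$ from Proposition 3.1(b), and put $w_t=\beta^{(N-t)/2}\omega_t$. These controls steer the nonlinear system from 0 to $x+O(|x|^2)$ in $N$ steps. The endpoint map is a submersion at zero, so a change of the controls by $O(|x|^2)$ makes the endpoint exactly $x$. Optimality of the equilibrium gives

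$$0\le\beta^N\Big(\sum_{t<N}|\omega_t|^2+o(|x|^2)+L(x)\Big).$$

Since $N$ is arbitrary and $L$ is bounded below,

$$L(x)\ge-C|x^s|^2-\varepsilon(|x|)|x|^2\tag{16}$$

at all states admitting a feasible pair. Here $\varepsilon$ is bounded and nondecreasing, and $\varepsilon(0+)=0$. Enlarge $\varepsilon$ so that $\big|\ell(z)-|w|^2\big|$ and $|g(z)|^2$ are at most $\varepsilon(|z|)|z|^2$ on $K$.

*Step 2: a weighted inequality.* Along an optimal pair put

$$a_t=\beta^t|w_t|^2,\qquad b_t=\beta^t\varepsilon(|z_t|)|z_t|^2 .$$

The sequence $\beta^{t/2}x_t^s$ solves an exponentially stable linear system with input $O((a_t+b_t)^{1/2})$. So (16) gives, for some $\theta\in(0,1)$,

$$-\beta^tL(x_t)\le C\theta^t|x_0|^2+C\sum_{j\le t}\theta^{t-j}(a_j+b_j).$$

For $N\ge0$ and $0<\sigma<1$ let $\varphi_t=\sigma^{\max(t-N,0)}$. Sum (15) by parts and use $\varphi_t\le\varphi_j$ for $t\ge j$. With $C$ independent of $N$ and $\sigma$, this gives

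$$\begin{aligned}\sum\varphi_t(a_t-b_t)&\le L(x_0)-\sum_{t>N}(\varphi_{t-1}-\varphi_t)\beta^tL(x_t)\\&\le L(x_0)+C\theta^N|x_0|^2+C(\sigma^{-1}-1)\sum\varphi_t(a_t+b_t).\end{aligned}$$

Fix $\sigma_0<1$ with $C(\sigma_0^{-1}-1)\le\frac12$. For $\sigma_0\le\sigma<1$ we obtain

$$\sum\varphi_ta_t\le2L(x_0)+C\theta^N|x_0|^2+3\sum\varphi_tb_t.\tag{17}$$

*Step 3: a growth bound.* Fix $\sigma=\sqrt{\sigma_0}$ and put $\Theta=\sum(\beta\sigma)^t|z_t|^2$. The matrix $\sqrt\sigma\hat A$ has spectral radius less than 1. Young's inequality, (17) with $N=0$, and (11) give, for small $x_0$,

$$\Theta\le C|x_0|^2+C\sum\sigma^t(a_t+b_t)\le C|x_0|^2+C\sum\sigma^tb_t .$$

Choose $\delta>0$ with $C\varepsilon(\delta)\le\frac12$. Let $\tau\le\infty$ be the first time at which $|z_\tau|>\delta$. Absorbing the terms with $t<\tau$ and using the boundedness of $K$, we get

$$\Theta\le C|x_0|^2+C(\beta\sigma)^\tau.\tag{18}$$

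We claim that $(\beta\sigma)^\tau\le C|x_0|^2$. Otherwise there are optimal pairs $z^k$ with $\tau_k<\infty$ and $|x_0^k|^2\le(\beta\sigma)^{\tau_k}/k$. Extend them by zero to negative times and shift $\tau_k$ to time 0. By (18), the shifted sequences satisfy $|z_{-t}|^2\le C(\beta\sigma)^t$ for $t\ge0$.

A subsequence converges pointwise to a sequence $\tilde z$ with the same bound and with $|\tilde z_0|\ge\delta$. Since $x_0^k\to0$, it solves (1) on $\mathbb Z$. Dominated convergence and (11) give

$$\sum_{t\in\mathbb Z}\beta^t\ell(\tilde z_t)=\lim_k\beta^{-\tau_k}L(x_0^k)\le0 .$$

On the other hand, for any $t_0$ and all large $j$, (16) gives

$$\sum_{t=-j}^{t_0-1}\beta^t\ell(\tilde z_t)+\beta^{t_0}L(\tilde x_{t_0})\ge\beta^{-j}L(\tilde x_{-j})\ge-C\sigma^j .$$

Letting $j\to\infty$ and comparing the last two displays, we find

$$\sum_{t\ge t_0}\beta^t\ell(\tilde z_t)\le\beta^{t_0}L(\tilde x_{t_0}).$$

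So every tail of $\tilde z$ is optimal, and $\tilde z$ is a fast departure. This contradicts (a). The claim follows, and with it

$$|z_t|^2\le C(\beta\sigma)^{-t}|x_0|^2.\tag{19}$$

*Step 4: conclusion.* By (19), the equilibrium is the only optimal pair from 0. Apply (17) with the parameter $\sigma_0=\sigma^2$ and a fixed $N$. By (19) and dominated convergence,

$$\sum\varphi_tb_t\le C\sigma^{-2N}|x_0|^2\sum\sigma^t\varepsilon\big(C(\beta\sigma)^{-t/2}|x_0|\big)=o(|x_0|^2).$$

Therefore

$$|w_0|^2-2L(x_0)\le C\theta^N|x_0|^2+o(|x_0|^2).$$

Here $N$ is arbitrary, and $L(x_0)\le C\chi(|x_0|)$ by Proposition 4.2. Hence both $|w_0|^2$ and $L(x_0)$ are $o(|x_0|^2)$. ∎

## 5. Concluding remarks

**Relation to [3].** Under the hypotheses of [3], for $\beta$ near 1 the pair $(A,B)$ is controllable, $q$ is negative definite, $\Delta(1)\ne0$ and $\rho<1$. Our Theorems 4.1 and 4.2 therefore contain Theorems 4.1 and 4.2 of that paper. Any negative semidefinite $q$ satisfies (FC), so the semidefinite case raised there is covered whenever **H1**–**H3** hold.

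**Regularity is exactly what allows second derivatives to decide.** Let $A,B,q$ be any data satisfying **H1** and (FC) with $\Delta\equiv0$. Then $M(\lambda)$ has a nonzero real polynomial null vector $\sum_{j=0}^dc_j\lambda^j$. Put $(x_t,u_t,\mu_t)=c_{d+1-t}$ for $1\le t\le d+1$, and zero otherwise. Comparing coefficients gives $x_{t+1}=Ax_t+Bu_t$ and

$$\mu_t=Px_t+Q^Tu_t+\beta A^T\mu_{t+1},\qquad0=Qx_t+Ru_t+\beta B^T\mu_{t+1}.$$

The pair $(x_t,u_t)$ is not identically zero, since otherwise $\mu_t$ would vanish too. Moreover,

$$2q(x_t,u_t)=x_t^T\mu_t-\beta x_{t+1}^T\mu_{t+1},$$

so $\sum\beta^tq(x_t,u_t)=0$. Take $F=Ax+Bu$. For $f=q$ the equilibrium is locally optimal by (3). For $f=q+(|x|^2+|u|^2)^2$ it is not, as small multiples of this pair show.

**The error bound.** Let $n=m=1$, $F=ax+u$, $f=-u^2$ and $K=[-\eta,\eta]^2$, where $1<a\le\beta^{-1/2}$. Then $\Delta=2(\beta a\lambda-1)(a-\lambda)$, so $\rho=a$ and $Z=W=0$. Both terms of (12) are comparable to $-V_K$.

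For small $x\ne0$, let $N$ be the least integer with $a^N|x|\ge2\eta$. Feasibility at time $N$ forces $|\sum_{t<N}a^{-t-1}u_t|\ge|x|/2$. By the Cauchy–Schwarz inequality,

$$-V_K(x)\ge\frac{x^2}{4\sum_{t<N}(\beta a^2)^{-t}} .$$

In the critical case the right side is at least $cx^2/\log(1/|x|)$, so (12) is sharp. Otherwise it is at least $c|x|^{p_*}$, where $\beta\rho^{p_*}=1$. Thus no exponent $p$ with $\beta\rho^p>1$ is possible in general.

**Class $C^2$ is not enough.** Take $F=\beta^{-1/2}x+u$ and $f=-u^2+x^2/\log(1/|x|)$, which is $C^2$ near the origin. The second order data are those of the critical example above. Consider the path $x_t=\delta\beta^{(N-t)/2}\sin(\pi t/N)$ for $t\le N$, continued by zero. The corresponding pair is uniformly $O(\delta)$. For large $N$, the first term of $f$ costs at most $C\delta^2\beta^N/N$, while the second gains at least $c\delta^2\beta^N$. So the equilibrium is not locally optimal.

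**Fast departures occur, even for definite $q$.** Let $K=[-1,1]^2$, $F=u$ and

$$f=ax^2-\beta au^2-(u-\sin bx)^2,\qquad b>0,\quad0<\beta a<\beta b^2-1 .$$

Then $J=ax_0^2-\sum\beta^t(u_t-\sin bx_t)^2$. Hence $V_K(x)=ax^2$, and $u=\sin bx$ is the only optimal feedback. But $\overline\psi=0$ and $q$ is negative definite, so $V^{lq}\le0$ and the approximation fails. The backward orbits of $\sin bx$ that converge to 0 without reaching it are fast departures.

**What is not covered.** The discount is essential in Theorem 4.1. For $\beta=1$, $F=x+u$ and $f=-u^2+x^3$, conditions **H1**–**H3** and (FC) hold, yet a long stay at a small positive state beats the equilibrium. For $\rho\ge1$ we obtain expansions at the steady state only, and assert neither uniqueness of optimal controls nor differentiability of the value at neighboring points. Steady states on the boundary of the constraint set are not treated.
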